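\documentclass[a4paper,11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Information bounds for composite likelihoods and estimating functions of any order for stationary determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much can be gained by raising the order $p$ of a composite likelihood for a stationary determinantal point process (DPP) on $\R^d$. For regular integrable real kernels with spectrum strictly below one, we find the largest Godambe information of an estimating function of order $p$, up to constants that are uniform over all perturbations of the kernel. If pairs carry information $\varepsilon$ about a normalized perturbation, the most that order $p$ can carry is of order $\varepsilon^{1/(p-1)}$ at the Gaussian kernel, $\varepsilon(\log 1/\varepsilon)^{(p-2)(d+1)/2}$ at the Laplace kernel, and $\varepsilon$ at the Cauchy kernel. For every $p$, we construct an isotropic model and a parameter value at which the composite likelihood estimators of orders up to $p$ converge at the fourth root rate, while that of order $p+1$ has the square root rate. Finally, for Cauchy DPPs with sufficiently weak repulsion, we bound the full Fisher information and show that no estimator improves substantially on the second order composite likelihood with a large range.
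\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs), which go back to \cite{macchi}, are standard models for repulsive point patterns. Parametric families were proposed by \cite{lmr}. Minimum contrast estimation was analysed by \cite{bl17}, estimating equations by \cite{lpw}, and approximations of the likelihood by \cite{pl}. For general point processes, \cite{deng} compute an approximately optimal second order estimating function numerically.

All joint intensities of a DPP are explicit. \cite{fss} used this to extend the composite likelihood of \cite{guan} to every order $p$, and studied moment convergence at the rate $|D_n|^{1/2}$, where $D_n$ is the observation window. Their work leaves open what a larger $p$ can achieve. After simulations with the Gaussian, Laplace and Cauchy kernels, they report that the Cauchy shape parameter is hard to estimate with $p=2$, and suggest that a higher order may help.

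In this paper, we determine the possible size of the improvement. Let the kernel be $\lambda C(x-y)$, with operator norm $\kappa<1$, and let $H$ be the derivative of $C$ in the parameter. Let $J_p(H)$ be the largest Godambe information per unit volume among estimating functions of order at most $p$. Then $1/J_p(H)$ is a lower bound for the sandwich variance of the $p$-th order composite likelihood estimator. For integrable $C$ satisfying Assumption \ref{ass}, which covers the three kernels above, we prove that
\[
J_p(H)\asymp\int_{\R^d}H^2\Big\{\lambda^2\frac{C^2}{1-C^2}+\sum_{k=3}^p\lambda^k(C^2)^{*(k-1)}\Big\}\,dx
\]
for fixed $p$, uniformly in $H$. Thus each new order contributes one more convolution power of $C^2$.

This formula gives the exact order of the largest gain over all models passing through a given kernel. The gain is a power at the Gaussian kernel, logarithmic at the Laplace kernel and bounded at the Cauchy kernel. At a kernel of finite range it can be infinite, and we show that the rate of the estimator of \cite{fss} can jump from $|D_n|^{1/4}$ to $|D_n|^{1/2}$ at any prescribed order. For the Cauchy kernel with small $\kappa$ we remove the restriction on the order: no estimator has a local asymptotic minimax risk below $1-O(\kappa)$ times the second order sandwich variance with a large range. In that regime, the difficulty of the shape parameter is a property of the model.

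The closest results known to us concern DPPs on a finite set. \cite{urschel} relate the order of the moments needed to learn a kernel to the cycles of its graph. \cite{brunel} characterize the null directions of the Fisher information and give a path graph on which it is exponentially small. These works suggest the role of paths below. They do not estimate the information at a given order, and they do not meet the degeneracy of the kernel matrix at nearby points. That degeneracy is our main technical difficulty. In particular, we do not use the condition $\inf\det[K]>0$ of \cite{fss}, which fails for continuous kernels.

Section \ref{setup} contains the setting. The information formula is proved in Section \ref{info} and applied in Section \ref{gain}. Section \ref{cauchy} treats arbitrary estimators for the Cauchy kernel.

We write $h^{*l}$ for a convolution power, $\hat h(\xi)=\int e^{-i\xi\cdot x}h(x)dx$, and $W^s$ for the $L^2$ Sobolev space of order $s$. Symmetric functions of distinct points are identified with functions of finite sets. For a translation invariant function $f$ of $k$ points, we put
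\[
\av{f}_k=\int f(0,x_2,\ldots,x_k)\,dx_2\cdots dx_k .
\]
Constants denoted by $c$, or implied by $\lesssim$ and $\asymp$, never depend on the positions of points. In Sections \ref{info}, \ref{three} and \ref{cauchy} they do not depend on $H$.

\section{Determinantal point processes}\label{setup}
Let $C:\R^d\to\R$ be even, continuous and integrable, with $C(0)=1$ and $\phi:=\hat C\ge0$. We always suppose that
\[
0<\kappa:=\lambda\|\phi\|_\infty<1 .
\]
For a finite set $A$, the matrix $C[A]=(C(x-y))_{x,y\in A}$ is positive definite. The DPP $X$ with kernel $\lambda C(x-y)$ has joint intensities
\[
\rho(A)=\lambda^{\#A}\tilde\rho(A),\qquad \tilde\rho(A)=\det C[A].
\]
Its pair correlation function $g=1-C^2$ satisfies $g(x)\gtrsim\min(|x|^2,1)$. We observe $X$ in $D_n=[0,n]^d$.

Put $G^A=C[A]^{-1}$. Let $v(x|Y)$ be the conditional variance at $x$ of a Gaussian field with covariance $C$, given its values on $Y$. Then $G^A_{xx}=1/v(x|A\setminus\{x\})$, which increases with $A$. For distinct $x,y\in A$ and $Y=A\setminus\{x,y\}$,
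\begin{equation}\label{diag}
\tilde\rho(A)G^A_{xx}G^A_{yy}=\frac{\tilde\rho(Y)\,v(x|Y)}{v(x|Y\cup\{y\})}\le\frac{v(x|Y)}{v(x|Y\cup\{y\})}.
\end{equation}

The factorial cumulant densities are
\begin{equation}\label{cum}
\gamma(x_1,\ldots,x_k)=(-1)^{k-1}\lambda^k\sum_{\sigma}\prod_{i=1}^kC(x_i-x_{\sigma(i)}),
\end{equation}
where $\sigma$ runs over the permutations with a single cycle. The intensity $\rho(A)$ is the sum, over partitions of $A$, of the products of $\gamma$ over the blocks. Since $|C|\le1$ and $C\in L^1$,
\begin{equation}\label{brill}
\int|\gamma(x_1,\ldots,x_i,y_1,\ldots,y_j)|\,dy\lesssim\lambda^i,\qquad i\ge1,\ j\ge0 .
\end{equation}

For an integer $m$ and $\delta>0$, let $\omega(x)=1$ if $|x|\le2\delta$, and otherwise let
\[
\omega(x)=\max_{|\beta|\le m}\ \sup_{|y-x|\le\delta}|\partial^\beta C(y)| .
\]
\begin{assumption}\label{ass}
The function $C$ is smooth on $\R^d\setminus\{0\}$ and has the following properties.
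\begin{itemize}
\item[(i)] Either $\phi(\xi)\asymp(1+|\xi|)^{-2s}$ for some $s>d/2$, or $\phi$ decays faster than every power.
\item[(ii)] Given $m,l\ge1$, for every small enough $\delta$ there is a constant $c$ with $(\omega^2)^{*l}\le c\sum_{j=1}^{l+1}(C^2)^{*j}$.
\end{itemize}
\end{assumption}
We shall use the Gaussian, Laplace, Cauchy and tapered Laplace kernels
\begin{align*}
C^G(x)&=e^{-|x|^2},& C^L(x)&=e^{-|x|},\\
C^C(x)&=(1+|x|^2)^{-\nu-d/2},& C^T(x)&=e^{-|x|}(\chi_0*\chi_0)(x).
\end{align*}
Here $\nu>0$, and $\chi_0\ge0$ is smooth, radial, positive exactly on $|x|<1/2$, and has $\|\chi_0\|_2=1$.

All four kernels satisfy the assumption. In (i), $C^G$ and $C^C$ are of the second type, and $C^L$ is of the first type with $2s=d+1$. So is $C^T$, because tapering convolves $\phi$ with a nonnegative Schwartz function. In (ii), we have $\omega\lesssim C$ for $C^L$ and $C^C$, and $\omega(x)\lesssim e^{-l|x|^2/(l+1)}$ for $C^G$. For $C^T$, the function $(\omega^2)^{*l}$ is bounded and vanishes for $|x|>l(1+\delta)$, while $(C^2)^{*(l+1)}$ is continuous and positive on $|x|<l+1$.

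For a signed measure $\mu$, put $\|\mu\|_C^2=\iint C(x-y)\mu(dx)\mu(dy)$.
\begin{lem}\label{sob}
Suppose Assumption \ref{ass}(i) and fix $p\ge2$. There is $s>d/2$ such that $\|\mu\|_C\asymp\|\mu\|_{W^{-s}}$ for all $\mu$ supported on at most $p$ points. Moreover, for $\#A\le p$ and distinct $x,y\in A$,
\begin{equation}\label{sing}
\tilde\rho(A)G^A_{xx}G^A_{yy}\lesssim1/g(x-y).
\end{equation}
\end{lem}
\begin{proof}
The equivalence is immediate for $\phi$ of the first type. For the second type we use the Tur\'an lemma of \cite{nazarov}. It states that if $P(t)=\sum_{j\le p}a_je^{i\theta_jt}$ with real $\theta_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(c|I|/|E|)^{p-1}\sup_E|P|$ with an absolute constant $c$.

Take for $E$ the part of a fixed interval on which $|P|^2$ is at most twice its mean over that interval, and apply the lemma in each coordinate. For a fixed cube $Q$ on which $\phi$ is bounded below, we obtain
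\[
|\hat\mu(\xi)|^2\lesssim(1+|\xi|)^{2d(p-1)}\int_Q|\hat\mu|^2 .
\]
Hence $\|\mu\|_C^2$ and $\|\mu\|_{W^{-s}}^2$ with $s=dp$ are both comparable to $\int_Q|\hat\mu|^2$.

By duality, for $\#Y<p$,
\[
v(x|Y)\asymp\sup\{f(x)^2:\ \|f\|_{W^s}\le1,\ f|_Y=0\}.
\]
Since $W^s$ is a Banach algebra, multiplying two test functions gives $v(x|Y\cup\{y\})\gtrsim v(x|Y)\,v(x|\{y\})$ for $\#Y\le p-2$. The last factor is $g(x-y)$, so (\ref{diag}) yields (\ref{sing}).
\end{proof}

\section{Information of the estimating functions of order $p$}\label{info}
\subsection{Estimation method}
A \emph{direction} is a bounded, even, measurable function $H$ with $H(0)=0$. A dot denotes the derivative at $t=0$ when $C$ is replaced by $C+tH$. We put
\[
\ell(A)=\dot\rho(A)/\rho(A)=\tr(G^AH[A]).
\]
Let $f$ be a bounded, measurable, translation invariant function of nonempty finite sets which vanishes unless the set has at most $p$ points and diameter at most some $r$. We call $F_n=\sum_{A\subset X\cap D_n}f(A)$ a \emph{local statistic of order $p$}, and we set
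\[
\sigma^2(f)=\lim_{n\to\infty}\frac{\Var F_n}{|D_n|},\qquad
\Delta_H(f)=\sum_{k=1}^p\frac{\av{f\dot\rho}_k}{k!}.
\]
The limit exists by (\ref{brill}) and the moment-cumulant formula; see also \cite{bl16}. The same formula shows, without translation invariance, that $\Var F_n\le c_{p,r}\|f\|_\infty^2|E|$ if $f$ vanishes on all sets not contained in a region $E$.

\begin{defi}
The information of order $p$ in the direction $H$ is
\[
J_p(H)=\sup_f\Delta_H(f)^2/\sigma^2(f),
\]
where the supremum is over local statistics of order $p$, and $0/0=0$.
\end{defi}

For a model $\lambda C_\alpha$ and a bounded translation invariant weight $w\ge0$ of finite range, the estimator $\hat\alpha_n^{(p)}$ of \cite{fss} maximizes
\[
CL_n^{(p)}(\alpha)=\int_{D_n^p}w\,\log\frac{\tilde\rho_\alpha}{\int_{D_n^p}w\tilde\rho_\alpha}\;dN^{(p)},
\]
where $N^{(p)}$ counts the ordered $p$-tuples of distinct points of $X$. Let $\alpha$ be scalar, $C_{\alpha_0}=C$ and $H=\partial_\alpha C_{\alpha_0}$. The score at $\alpha_0$ is $\int w(\ell-\bar\ell_n)dN^{(p)}$, where $\bar\ell_n\to\bar\ell=\av{w\ell\rho}_p/\av{w\rho}_p$. Let $f$ be the sum of $w(\ell-\bar\ell)$ over the orderings of a set. Then the score has asymptotic variance $\Sigma=\sigma^2(f)$. Differentiating $\av{w(\ell-\bar\ell)\rho}_p=0$ in $\alpha$ shows that its sensitivity is $\mathcal I=\Delta_H(f)$. So if $w\ell$ is bounded, the sandwich variance satisfies
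\[
\mathcal I^{-1}\Sigma\,\mathcal I^{-1}\ge1/J_p(H).
\]
The same holds for any combination of orders up to $p$, even if $\lambda$ is known. Define
\[
Q_1(H)=\int\frac{H^2C^2}{1-C^2}\,dx,\qquad Q_l(H)=\int H^2(C^2)^{*l}\,dx,\quad l\ge2 .
\]

\begin{thm}\label{main}
Suppose Assumption \ref{ass}, and fix $p\ge2$ and $\kappa_1<1$. There is $c=c(C,p,\kappa_1)$ such that, for $\kappa\le\kappa_1$ and every direction $H$,
\[
c^{-1}\sum_{k=2}^p\lambda^kQ_{k-1}(H)\le J_p(H)\le c\sum_{k=2}^p\lambda^kQ_{k-1}(H).
\]
\end{thm}
The next two subsections prove the two inequalities. Both use the following identity. If $T$ is a tree on $k$ points, two of its vertices $x,y$ are at graph distance $l$, and $h\ge0$ is even and integrable, then
\begin{equation}\label{tree}
\Big\langle H(x-y)^2\prod_{\{z,z'\}\in T}h(z-z')\Big\rangle_k=\|h\|_1^{k-1-l}\int H^2h^{*l}.
\end{equation}

\subsection{Upper bound}
We first construct a substitute for the likelihood score from a Hoeffding decomposition in hidden Bernoulli variables. Expanding in hidden noise to bound estimators of low degree is an idea also used by \cite{sw}.

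\begin{lem}\label{thin}
Let $D$ be a bounded Borel set, let $u$ be a measurable function of its finite subsets with $u(\emptyset)=0$, and put $\bar u(B)=\sum_{A\subset B}u(A)$. If $F=\sum_{B\subset X\cap D}f(B)$ is square integrable, then
\[
\Big(\sum_{k\ge1}\frac1{k!}\int_{D^k}f\bar u\rho\Big)^2\le\Var F\ \sum_{k\ge1}\frac{(1-\kappa)^{-k}}{k!}\int_{D^k}u^2\rho ,
\]
provided that the integrals and sums converge absolutely.
\end{lem}
\begin{proof}
Let $X'$ be the DPP with kernel $\lambda C/\kappa$, and give its points independent Bernoulli marks $\xi_x$ with mean $\kappa$. The points with mark $1$ form a copy of $X$. Put
\[
S=\sum_{A\subset X'\cap D}u(A)e_A,\qquad e_A=\prod_{x\in A}\frac{\xi_x-\kappa}{1-\kappa}.
\]
Given $X'$, the variables $e_A$ with $A\ne\emptyset$ are centered and orthogonal, with variance $\{\kappa/(1-\kappa)\}^{\#A}$. The intensities of $X'$ are $\kappa^{-\#A}\rho(A)$, so $\E S^2$ is the sum on the right-hand side. Moreover,
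\[
\E\Big[e_A\prod_{x\in B}\xi_x\,\Big|\,X'\Big]=\kappa^{\#B}1_{\{A\subset B\}},
\]
so $\E[FS]$ is the sum on the left-hand side. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

From now on, $u$ is the M\"obius transform of $\ell$, so that $\bar u=\ell$. Explicitly,
\begin{equation}\label{mob}
u(A)=\sum_{x,y\in A,\ x\ne y}H(x-y)\Phi_{xy}(A),\qquad
\Phi_{xy}(A)=\sum_{\{x,y\}\subset B\subset A}(-1)^{\#(A\setminus B)}G^B_{xy}.
\end{equation}
Applying Lemma \ref{thin} to the restriction of $u$ to sets of at most $p$ points gives
\begin{equation}\label{series}
J_p(H)\le\sum_{k=2}^p\frac{(1-\kappa)^{-k}\lambda^k}{k!}\av{u^2\tilde\rho}_k .
\end{equation}
The term $k=2$ equals $2\lambda^2Q_1(H)/(1-\kappa)^2$. The lemma does not need $f$ to be bounded, so the right-hand side also bounds the information of unbounded square integrable scores. The upper bound in Theorem \ref{main} follows from (\ref{series}) and the next proposition. Its proof groups nearby points into clusters, as is done for Kac--Rice densities by \cite{al}.

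\begin{prop}\label{treebound}
Under Assumption \ref{ass}, $\av{u^2\tilde\rho}_k\lesssim\sum_{l=1}^{k-1}Q_l(H)$ for $2\le k\le p$.
\end{prop}
\begin{proof}
Take $s$ from Lemma \ref{sob} and an integer $m\ge2s$. Choose $\delta$ so small that Assumption \ref{ass}(ii) holds for $l\le p$ and $C^2\ge1/2$ on $|x|\le\delta$. Put $\epsilon=\delta/(2p)$. In a set $A$ of $k$ points, join the points at distance at most $\epsilon$, and call the connected components $A_i$ clusters. There are smooth functions $\chi_i$, with uniformly bounded derivatives, which equal $1$ on $A_i$ and vanish at distance $\epsilon$ or more from $A_i$.

\emph{Step 1: correlations between clusters.} Write $M=C[A]=M_0+\sum_eM_e$. Here $M_0$ consists of the diagonal blocks, and $M_e$ of the two blocks belonging to a pair $e=\{i,j\}$ of clusters. For $\mu$ supported on $A$, Lemma \ref{sob} gives $\|\chi_i\mu\|_C\lesssim\|\mu\|_C$. Hence $M\ge c_0M_0$ for a constant $c_0>0$.

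Let $\zeta_e=\|M_0^{-1/2}M_eM_0^{-1/2}\|\le1$. We claim that
\begin{equation}\label{zeta}
\zeta_e\lesssim\omega(z-z')\qquad\text{for all }z\in A_i,\ z'\in A_j .
\end{equation}
This is trivial if $|z-z'|\le2\delta$. Otherwise, the function $\chi_i(x)\chi_j(y)C(x-y)$ has norm $\lesssim\omega(z-z')$ in $W^{2s}(\R^{2d})$. For $\mu$ on $A_i$ and $\mu'$ on $A_j$, we pair it with $\mu\otimes\mu'$, whose norm in $W^{-2s}(\R^{2d})$ is $\lesssim\|\mu\|_C\|\mu'\|_C$. This proves (\ref{zeta}). If both clusters are single points, then $\zeta_e=|C(z-z')|$.

\emph{Step 2: a tree bound.} Discard the pairs with $\zeta_e=0$. Put $\eta=c_0/(3p^2)$, and call a remaining pair weak if $\zeta_e\le\eta$ and strong otherwise. For complex $t_e$ with $|t_e|\le2\eta/\zeta_e$, let
\[
M(t)=M+\sum_{e\ \mathrm{weak}}(t_e-1)M_e .
\]
Since $|t_e-1|\zeta_e\le3\eta$, we have $\operatorname{Re}a^*M(t)a\ge\frac{c_0}2a^*M_0a$ for all complex vectors $a$. This inequality passes to the principal submatrices indexed by $B\subset A$, so
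\[
|(M(t)[B]^{-1})_{xy}|\le\frac2{c_0}\{(M_0[B]^{-1})_{xx}(M_0[B]^{-1})_{yy}\}^{1/2}\le\frac2{c_0}(G^A_{xx}G^A_{yy})^{1/2}.
\]
Define $\Phi(t)$ as $\Phi_{xy}(A)$ with $M(t)$ in place of $M$. It is holomorphic on the polydisc, and $|\Phi(t)|\lesssim(G^A_{xx}G^A_{yy})^{1/2}$ there.

The function $\Phi(t)$ vanishes whenever $M(t)$ is block diagonal for a splitting $A=A'\cup A''$ with $x\in A'$ and $A''\ne\emptyset$. Indeed, if $y\in A''$, every term of the defining sum is zero. If $y\in A'$, the matrix entry does not depend on $B\cap A''$, and the signs cancel.

Consequently, a Taylor monomial of $\Phi$ involving exactly the variables in a set $E$ can occur only if $E$ and the strong pairs together connect all clusters. By Cauchy's estimates, these monomials contribute at most $\sup|\Phi|\prod_{e\in E}(\zeta_e/\eta)$ at $t=(1,\ldots,1)$. The connected graph contains a spanning tree $T$. As $\zeta_e/\eta$ is at most $1$ for weak pairs and at least $1$ for strong pairs, the product over $E$ is at most the product over $T$. Together with (\ref{sing}), this gives
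\[
\tilde\rho(A)\Phi_{xy}(A)^2\lesssim\frac1{g(x-y)}\sum_T\prod_{e\in T}\zeta_e^2 ,
\]
where $T$ runs over the trees on the set of clusters.

\emph{Step 3: integration.} Multiply by $H(x-y)^2$ and integrate, separately for each partition of the $k$ labels into clusters and each $T$. Choose one representative in each cluster. The other points stay within distance $\delta$ of their representatives.

If $x$ and $y$ are in the same cluster, then (\ref{zeta}) and $\omega\in L^2$ bound the integral by $c\int_{|z|\le\delta}H^2/g\lesssim Q_1$. Otherwise $1/g(x-y)\lesssim1$, and we take $x$ and $y$ as representatives. If all clusters are single points, (\ref{tree}) with $h=C^2$ gives the bound $cQ_l$ for some $l\le k-1$. If not, there are at most $k-1$ clusters, and (\ref{tree}) gives $c\int H^2(\omega^2)^{*l}$ for some $l\le k-2$. By Assumption \ref{ass}(ii), this is $\lesssim Q_1+\cdots+Q_{k-1}$.
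\end{proof}

\subsection{Lower bound}
At order two there is an explicit bound, which applies to the composite likelihood itself.

\begin{prop}\label{pair}
Let $f$ be a bounded even function on $\R^d$ with compact support and $\int fg=0$. Then the statistic $\sum_{\{x,y\}}f(x-y)$ satisfies
\begin{equation}\label{pairvar}
\sigma^2(f)\le(1+\kappa^2)\frac{\lambda^2}2\int f^2g .
\end{equation}
Consequently, $J_2(H)\ge2\lambda^2Q_1(H)/(1+\kappa^2)$.
\end{prop}
\begin{proof}
The variance in $D_n$ is
\[
\frac12\int f^2\rho+\int f(x-y)f(x-z)\rho(x,y,z)+\frac14\int f(A)f(B)\{\rho(A\cup B)-\rho(A)\rho(B)\},
\]
where the integrals are over $D_n^2$, $D_n^3$ and $D_n^4$, and $A,B$ are pairs. We have
\[
\tilde\rho(x,y,z)=g(x-y)g(x-z)-\{C(y-z)-C(x-y)C(x-z)\}^2 .
\]
The first term contributes $O(n^{d-1})$ because $\int fg=0$. The square is a positive semidefinite kernel in $(y,z)$, so the second term makes a nonpositive contribution.

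Let $P_A$ be the orthogonal projection onto the span of the values of the Gaussian field on $A$, and let $C[A,B]$ be the cross covariance matrix. Apply $\det(I-ZZ^\top)=1-\tr ZZ^\top+(\det Z)^2$ to the $2\times2$ matrix $Z=C[A]^{-1/2}C[A,B]C[B]^{-1/2}$. This gives
\[
\tilde\rho(A\cup B)-\tilde\rho(A)\tilde\rho(B)=-\tilde\rho(A)\tilde\rho(B)\tr(P_AP_B)+(\det C[A,B])^2 .
\]
The first term again makes a nonpositive contribution. For the second, we use $2|f(A)f(B)|\le f(A)^2+f(B)^2$ and Andr\'eief's identity
\[
\int_{(\R^d)^2}(\det C[A,B])^2\,dB=2\det(C*C)[A]\le2\|\phi\|_\infty^2\tilde\rho(A).
\]
This proves (\ref{pairvar}).

On pairs, $\ell=-2HC/g$. Let $w$ be the indicator of $\{1/r\le|x|\le r\}$, or of $\{|x|\le r\}$ if $\ell$ is bounded, and let $f=w(\ell-\bar\ell)$. Then $\Delta_H(f)=\frac{\lambda^2}2\int f^2g$. Since $\ell g$ is integrable,
\begin{equation}\label{range}
\int f^2g=\int w\ell^2g-\frac{(\int w\ell g)^2}{\int wg}\longrightarrow4Q_1(H),\qquad r\to\infty .
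\end{equation}
The last assertion follows.
\end{proof}

For higher orders we use Wick polynomials, whose diagram formula is classical; see \cite{gs}.

\begin{lem}\label{wick}
For $k\ge2$, we have $J_k(H)\gtrsim\lambda^{-k}\av{\dot\gamma^2}_k$, with a constant independent of $\lambda$.
\end{lem}
\begin{proof}
Let $\psi(A)$ be the sum, over partitions of $A$, of the products of $-\gamma$ over the blocks, with $\psi(\emptyset)=1$. Let $f$ equal $\dot\gamma$ on $k$-tuples of diameter at most $r$, and zero otherwise. Put
\[
F_n^\circ=\sum_{I\subset\{1,\ldots,k\}}\int_{D_n^k}f(x)\,N^{(\#I)}(dx_I)\,\psi(x_{I^c})\,dx_{I^c}.
\]
Keep $f$ and $\psi$ fixed, and compute the mean with the intensities given by $C+tH$. It is the integral of $f$ against the sum, over partitions, of the products of $\gamma_t-\gamma$. It therefore vanishes at $t=0$ and has derivative $\int_{D_n^k}f\dot\gamma$.

Next expand $\E(F_n^\circ)^2$. Each measure $\E[N^{(\#I)}(dx_I)N^{(\#J)}(dy_J)]$ is a sum of products of $\gamma$, indexed by an identification of some $x$'s with some $y$'s and by a partition of the resulting points. A block consisting only of unidentified $x$'s, or only of unidentified $y$'s, occurs once with the factor $\gamma$ and once with the factor $-\gamma$ from $\psi$. All such terms cancel. In the remaining terms, every block contains an $x$ and a $y$, possibly identified. Use $2|f(x)f(y)|\le f(x)^2+f(y)^2$, and integrate out the other variables by (\ref{brill}). This gives
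\[
\E(F_n^\circ)^2\le c\lambda^k|D_n|\av{f^2}_k,
\]
with $c$ independent of $r$.

Up to an additive constant, $F_n^\circ$ differs from a local statistic of order $k$ only by bounded terms from sets within distance $r$ of $\partial D_n$. Their variance and the derivative of their mean are $O(n^{d-1})$. Hence $J_k(H)\ge c^{-1}\lambda^{-k}\av{f^2}_k$, and we let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to prove the lower bound. By Proposition \ref{pair}, we may suppose that $Q_1<\infty$. Let $k\ge3$. For a tree $T$ on the $k$ points, let $C_T$ be the product of $C$ over its edges. Differentiating (\ref{cum}) gives
\[
\dot\gamma=2(-1)^{k-1}\lambda^k\sum_\pi H_\pi C_\pi ,
\]
where $\pi$ runs over the undirected Hamiltonian paths and $H_\pi$ is $H$ at the difference of the two ends of $\pi$. By (\ref{tree}), $\av{H_\pi^2C_\pi^2}_k=Q_{k-1}$.

We show that the cross terms are of lower order. For $\pi\ne\pi'$ there are spanning trees $T,T'$ with $C_\pi C_{\pi'}=C_TC_{T'}$, such that the ends of $\pi$ are at distance at most $k-2$ in $T$, and the ends of $\pi'$ are at distance at most $k-2$ in $T'$. If the two pairs of ends differ, take $T=\pi'$ and $T'=\pi$. If they agree, follow both paths from the same end until they separate, along edges $\{z,y\}\in\pi$ and $\{z,y'\}\in\pi'$, and exchange these two edges. The results are trees in which the paths between the ends avoid $y$ and $y'$, respectively.

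The Cauchy--Schwarz inequality and (\ref{tree}) now give
\[
|\av{H_\pi C_\pi H_{\pi'}C_{\pi'}}_k|\le\av{H_\pi^2C_T^2}_k^{1/2}\av{H_{\pi'}^2C_{T'}^2}_k^{1/2}\lesssim\sum_{l\le k-2}Q_l .
\]
Since $\lambda\le1/\|\phi\|_\infty$, Lemma \ref{wick} yields
\[
\lambda^kQ_{k-1}\lesssim J_k(H)+\sum_{l\le k-2}\lambda^{l+1}Q_l .
\]
As $J_k\le J_p$ for $k\le p$, the claim follows by induction, starting from Proposition \ref{pair}.
\end{proof}

\section{Gain from a higher order}\label{gain}
\subsection{Gaussian, Laplace and Cauchy kernels}\label{three}
Call a continuous integrable direction $H$ \emph{admissible} if $|\hat H|$ is bounded by a multiple of $\phi$. Then $\lambda(C+tH)$ is a DPP kernel for all small $|t|$. For $2\le k<p$, put
\[
\Gamma_{k,p}(\varepsilon)=\sup\{J_p(H):\ H\text{ admissible},\ \|H\|_2\le1,\ J_k(H)\le\varepsilon\}.
\]
This is the most that order $p$ can achieve, among these models through $C$, when order $k$ cannot bring the variance below $1/\varepsilon$.

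\begin{thm}\label{gamma}
Fix $2\le k<p$ and $\lambda$ with $\kappa<1$. As $\varepsilon\to0$,
\[
\Gamma_{k,p}(\varepsilon)\asymp
\begin{cases}
\varepsilon,&C=C^C,\\
\varepsilon\,(\log1/\varepsilon)^{(p-k)(d+1)/2},&C=C^L,\\
\varepsilon^{(k-1)/(p-1)},&C=C^G,\\
1,&C=C^T.
\end{cases}
\]
For the Cauchy kernel, $J_p(H)\asymp J_2(H)$ uniformly over all directions.
\end{thm}
\begin{proof}
By Theorem \ref{main}, $J_p(H)\asymp\int H^2\Omega_p$, where $\Omega_p=C^2/g+\sum_{l=2}^{p-1}(C^2)^{*l}$. For $C^C$ we have $C^2*C^2\lesssim C^2$, so $\Omega_p\asymp\Omega_2$. For $C^L$, the function $(C^2)^{*l}$ is the Mat\'ern function whose transform is proportional to $(4+|\xi|^2)^{-l(d+1)/2}$. Hence, for $|x|\ge1$,
\[
\Omega_p(x)\asymp|x|^{(p-2)(d+1)/2}e^{-2|x|}\ \text{ for }C^L,\qquad
\Omega_p(x)\asymp e^{-2|x|^2/(p-1)}\ \text{ for }C^G .
\]
In the first three cases, let $\Psi$ be a nondecreasing concave function with $\Psi(0)=0$ which equals the claimed order near zero. Then $\Omega_p\asymp\Psi(\Omega_k)$ for large $|x|$, and $\Omega_p\lesssim\Omega_k+\Psi(\Omega_k)$ everywhere. Jensen's inequality for the subprobability measure $H^2dx$ gives the upper bound.

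For the lower bound, take a smooth even $H$ with $\|H\|_2=1/2$, supported where $c\varepsilon/2<\Omega_k<c\varepsilon$, with a small constant $c$. It can be approximated in the Schwartz topology by even functions which vanish at $0$ and have compactly supported transforms. These are admissible because $\phi>0$. The integrals $\int H^2\Omega_k$ and $\int H^2\Omega_p$ converge along the approximation because $g(x)\gtrsim\min(|x|^2,1)$.

For $C^T$, the upper bound follows from $\Omega_p\lesssim\Omega_k+1$. For the lower bound, note that every smooth even $H$ supported in $k-1<|x|<k$ is admissible, and that $\Omega_k=0<\Omega_p$ on this set.
\end{proof}

\subsection{Rate of convergence of the estimator}
For the tapered kernel, the composite likelihood itself exhibits the gain. Fix $p\ge2$, let $C=C^T$, and let $H\ne0$ be a smooth radial function supported in $p-1<|x|<p$. Consider the isotropic model
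\[
\lambda(C+\alpha H),\qquad|\alpha|\le\alpha_* .
\]
We use the weight $w=1\{|x_1-x_i|\le r\text{ for all }i\}$ of \cite{fss}, with a fixed $r\ge p$. The kernel within distance $r$ then identifies $\alpha$.

\begin{thm}\label{jump}
Let $\kappa<1$, let $\alpha_*>0$ be small enough, and let the true value be $\alpha_0=0$. There are centered normal variables $Z_k$ with positive variances such that
\begin{align*}
|D_n|^{1/4}|\hat\alpha_n^{(k)}|&\to^d\max(Z_k,0)^{1/2},\qquad2\le k\le p,\\
|D_n|^{1/2}\hat\alpha_n^{(p+1)}&\to^d Z_{p+1}.
\end{align*}
In particular, $\E\big|\,|D_n|^{1/2}\hat\alpha_n^{(k)}\big|^L\gtrsim|D_n|^{L/4}$ for $2\le k\le p$, every $L>0$ and large $n$.
\end{thm}
\begin{proof}
For a set $A$ of $k$ points, put $m_\alpha(A)=\log\det(I+\alpha G^AH[A])$. Since $H$ is admissible, the eigenvalues of $G^AH[A]$ are uniformly bounded. So every $\alpha$-derivative of $m_\alpha$ is bounded uniformly in $A$ when $\alpha_*$ is small.

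If $k\le p$, a cycle with one $H$-edge has at most $p-1$ other edges, and its weight vanishes by the triangle inequality. Thus $\ell=0$. We can therefore write $m_\alpha=\alpha^jh_\alpha$, with $j=2$ for $k\le p$ and $j=1$ for $k=p+1$, where $h_\alpha$ has bounded derivatives in $\alpha$.

The function $h_0$ vanishes on sets of small diameter, but it is nonzero on an open part of the support of $w$. For $k\le p$, we have $h_0=-\frac12\tr\{(G^AH[A])^2\}$, which is negative whenever $H[A]\ne0$. For $k=p+1$, we have $h_0=\ell$. Take $A=\{0,x/p,2x/p,\ldots,x\}$ with $H(x)\ne0$. Then $C[A]$ is tridiagonal, $H[A]$ has only its two corner entries, and $\ell\tilde\rho=\pm2H(x)C(x/p)^p\ne0$.

Let $\mu_n$ be the probability measure on $D_n^k$ with density proportional to $w\rho$. Put $\tilde h_\alpha=h_\alpha-\int h_\alpha d\mu_n$ and $\tau=|D_n|^{1/2}\alpha^j$. Then
\[
CL_n^{(k)}(\alpha)-CL_n^{(k)}(0)=\tau U_n(\alpha)-\tau^2V_n(\alpha),
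\]
where
\begin{align*}
U_n(\alpha)&=|D_n|^{-1/2}\int_{D_n^k}w\tilde h_\alpha\,dN^{(k)},\\
V_n(\alpha)&=\Big(|D_n|^{-1}\int_{D_n^k}w\,dN^{(k)}\Big)\,\alpha^{-2j}\log\int e^{\alpha^j\tilde h_\alpha}d\mu_n .
\end{align*}
The factor in parentheses tends to $\av{w\rho}_k$ in probability. The remaining factor is $\frac12\int\tilde h_0^2d\mu_n+O(|\alpha|)$, uniformly in $n$, and this integral has a positive limit. Hence $V_n(0)$ tends to a constant $V>0$. For small $\alpha_*$, we have $\inf_\alpha V_n(\alpha)\ge V/2$ with probability tending to one.

The process $U_n$ and its first two derivatives are centered with bounded variances. So $\sup_\alpha(|U_n|+|\partial_\alpha U_n|)=O_P(1)$ by Sobolev's inequality. Since the criterion is nonnegative at its maximizer, the corresponding value $\hat\tau$ is $O_P(1)$. On bounded sets of $\tau$, the criterion equals $\tau U_n(0)-\tau^2V+o_P(1)$. It follows that, up to $o_P(1)$, $\hat\tau$ equals $U_n(0)/(2V)$ if $j=1$, and the positive part of this variable if $j=2$.

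Up to $o_P(1)$, $U_n(0)$ is a centered and normalized local statistic, whose function $f$ is supported on sets of exactly $k$ points and is not almost everywhere zero. Lemma \ref{thin}, with $f$ in the role of $u$, gives $\sigma^2(f)\ge(1-\kappa)^k\av{f^2\rho}_k/k!>0$. By Theorem 4.4 of \cite{pdl}, a local statistic with positive asymptotic variance is asymptotically normal on growing cubes if the kernel is $o(|x-y|^{-(d+\epsilon)/2})$ for some $\epsilon>0$. This gives both limits, and Fatou's lemma gives the moment bound.
\end{proof}

Fourth root rates at a singular information are familiar from \cite{rot}. The point here is that the singularity disappears at a prescribed order. In particular, at no order does identifiability of the kernel imply the positive definiteness of $\mathcal I_{22}^{(p)}$ assumed in Theorem 4.1 of \cite{fss}.

\section{Lower bound for all estimators in the Cauchy model}\label{cauchy}
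\subsection{Bound for the Fisher information}
The constants in Theorem \ref{main} depend on $p$. For the Cauchy kernel with weak repulsion, we can sum over all orders. In this section,
\[
C(x)=C_\theta(x)=(1+|x|^2/\alpha^2)^{-\nu-d/2},\qquad\theta=(\alpha,\nu),
\]
where $\nu$ lies in the interior of a fixed compact interval $\mathcal N\subset(0,\infty)$.

\begin{thm}\label{fisher}
There are $\kappa_0,c>0$, depending only on $d$ and $\mathcal N$, with the following property. Let $\kappa<\kappa_0$. Consider any one-parameter family of stationary DPP kernels of intensity $\lambda$, continuously differentiable in the parameter with bounded derivative, which passes through $\lambda C$ in the direction $H$. For every bounded Borel set $D$, the Fisher information of $X\cap D$ at this point satisfies
\[
I_D(H)\le(1+c\kappa)\,|D|\,2\lambda^2Q_1(H).
\]
\end{thm}

To apply this to the scale and the shape, put
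\[
\mathcal J(\theta)=2\lambda^2\int\frac{C_\theta^2}{1-C_\theta^2}\,\partial_\theta C_\theta\,\partial_\theta C_\theta^\top\,dx .
\]
This matrix is continuous in $\theta$. It is positive definite because the two derivatives are linearly independent.

\begin{cor}\label{minimax}
Suppose that $\kappa<\kappa_0$ at $\theta_0$, and let $a\in\R^2$. Every sequence of estimators $T_n$ based on $X\cap D_n$, even with $\lambda$ known, satisfies
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|<\delta}|D_n|\,\E_\theta\{a^\top(T_n-\theta)\}^2\ge\frac{a^\top\mathcal J(\theta_0)^{-1}a}{1+c\kappa}.
\]
On the other hand, the sandwich matrix $\mathcal V_r$ of the second order composite likelihood with weight $1\{|x-y|\le r\}$ satisfies
\[
\limsup_{r\to\infty}a^\top\mathcal V_ra\le(1+\kappa^2)\,a^\top\mathcal J(\theta_0)^{-1}a .
\]
\end{cor}
\begin{proof}
Let $a\ne0$ and $b=\mathcal J(\theta_0)^{-1}a$. Put a smooth prior with finite Fisher information $I_0$ on a short segment of the line $\theta_0+tb$. The van Trees inequality \citep{gl} bounds the Bayes risk below by $(a^\top b)^2/(I_0+\sup_tI_{D_n})$. Theorem \ref{fisher} and continuity give the first claim.

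The pair score is bounded, because $\partial_\theta C_\theta(x)=O(|x|^2)$ at the origin. Write the estimating function as a sum over unordered pairs, which does not change $\mathcal V_r$. Applying (\ref{pairvar}) and (\ref{range}) to all linear combinations of its components gives $\Sigma\le(1+\kappa^2)\mathcal I$ and $\mathcal I\to\mathcal J(\theta_0)$. This proves the second claim.
\end{proof}

\subsection{Proof of the bound}
Both sides of the inequality in Theorem \ref{fisher} are invariant under rescaling of space, so we take $\alpha=1$. Put $q=d+2\nu$, and note that $C*C\lesssim C$. All constants below are uniform in $\nu\in\mathcal N$ and in the number of points. We begin with a version for integral operators of the inversion theorem of \cite{jaffard}, and include a proof because we need uniform constants.

\begin{lem}\label{wiener}
Let $\mathsf A$ be an integral operator with $|\mathsf A(x,y)|\le c_1C(x-y)$ and $\|(I+\mathsf A)^{-1}\|_{L^2\to L^2}\le c_1$. Then $(I+\mathsf A)^{-1}-I$ has a kernel bounded by $c_2C(x-y)$, where $c_2$ depends only on $c_1$, $d$ and $\mathcal N$.
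\end{lem}
\begin{proof}
For $0<\tau<1$ and $m_\sigma(x)=(1+\tau|x|)^\sigma$,
\[
\Big|\frac{m_\sigma(x)}{m_\sigma(y)}-1\Big|\lesssim\min(1,\tau|x-y|)+\frac{(\tau|x-y|)^\sigma}{m_\sigma(y)} .
\]
Multiply by $C(x-y)$. The first term becomes a convolution kernel whose $L^1$ norm tends to zero with $\tau$. The second has Hilbert--Schmidt norm $O(\tau^{(q-d)/2})$ if $\sigma=q/2$, and norm $O(\tau^{q-d})$ on $L^\infty$ if $\sigma=q$.

For a small fixed $\tau$, the operator $I+m_{q/2}\mathsf Am_{q/2}^{-1}$ therefore has a uniformly bounded inverse on $L^2$. So $f=(I+\mathsf A)^{-1}\mathsf A(\cdot,0)$ satisfies $\|f\|_1\lesssim\|m_{q/2}f\|_2\lesssim1$. By translation, all columns of $(I+\mathsf A)^{-1}\mathsf A=I-(I+\mathsf A)^{-1}$ are bounded in $L^1$. Applying this to the adjoint shows that $I+\mathsf A$ has a uniformly bounded inverse on $L^\infty$. For a smaller $\tau$, the same holds for $I+m_q\mathsf Am_q^{-1}$. Hence $\|m_qf\|_\infty\lesssim1$, and translation gives the claim.
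\end{proof}

The next proposition says that the partial correlations of the Gaussian field decay like $C$, however dense or irregular the conditioning set is.

\begin{prop}\label{partial}
For every finite set $A$ and distinct $x,y\in A$,
\begin{equation}\label{unif}
|G^A_{xy}|\le c\,C(x-y)(G^A_{xx}G^A_{yy})^{1/2},\qquad
\tilde\rho(A)G^A_{xx}G^A_{yy}\le\frac c{g(x-y)} .
\end{equation}
\end{prop}
\begin{proof}
The transform $\phi$ is proportional to $|\xi|^\nu K_\nu(|\xi|)$, where $K_\nu$ is the modified Bessel function. Let $0\le\chi\le1$ be an even smooth function with compact support which equals $1$ near $0$. Put $\phi_*=(1-\chi)\phi+\chi$, and let $C_*$ be the covariance with transform $\phi_*$. The relations $(t^\nu K_\nu)'=-t^\nu K_{\nu-1}$ and $K_\nu(t)\sim(\pi/2t)^{1/2}e^{-t}$ give
\[
\phi_*\asymp\phi,\qquad|\partial^\beta\phi_*|\le c_\beta\phi_*\quad\text{for every }\beta .
\]

\emph{Step 1: the covariance $C_*$.} Let $M=C_*[A]$. Let $\ad$ be the commutator with the diagonal matrix of one coordinate of the points. Up to a factor of modulus one, $\ad^jM$ is the kernel matrix whose transform is a $j$-th derivative of $\phi_*$. Hence $\|M^{-1/2}(\ad^jM)M^{-1/2}\|\le c_j$. Iterating $\ad(M^{-1})=-M^{-1}(\ad M)M^{-1}$ gives $\|M^{1/2}\ad^j(M^{-1})M^{1/2}\|\le c_j'$. Taking entries, we get
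\[
|x-y|^j|(M^{-1})_{xy}|\lesssim\{(M^{-1})_{xx}(M^{-1})_{yy}\}^{1/2}
\]
for each fixed $j$. Let $R_*$ and $R$ be the conditional covariances for $C_*$ and $C$, given the values on a finite set $Y$. The normalized entries of an inverse covariance matrix are the partial correlations, up to sign. Therefore, for all $x,y\in\R^d$,
\begin{equation}\label{star}
|R_*(x,y)|\lesssim C(x-y)\{R_*(x,x)R_*(y,y)\}^{1/2}.
\end{equation}

\emph{Step 2: from $C_*$ to $C$.} The Fourier multiplier $\phi/\phi_*-1=(\phi-1)\chi/\phi_*$ has a convolution kernel $\lesssim C$. By Lemma \ref{wiener}, so does $\phi_*/\phi-1$. This multiplier has compact support and $\phi_*$ is smooth, so the operator $\mathsf B$ with multiplier $1/\phi-1/\phi_*$ also has a kernel $\lesssim C$.

The functions $R$ and $R_*$ are the reproducing kernels of the space of functions vanishing on $Y$, for the squared norms $(2\pi)^{-d}\int|\hat f|^2/\phi$ and $(2\pi)^{-d}\int|\hat f|^2/\phi_*$. The two inner products differ by the form of $\mathsf B$ on $L^2$. Pairing $R_*(\cdot,x)$ with $R(\cdot,y)$ gives
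\[
R_*-R=R_*\mathsf BR=R\mathsf BR_* .
\]
Thus $(I+R_*\mathsf B)^{-1}=I-R\mathsf B$. This operator is uniformly bounded on $L^2$, because $0\le R\le\|\phi\|_\infty I$. By (\ref{star}) and Lemma \ref{wiener}, $R\mathsf B$ has a kernel $\lesssim C$. Now use
\[
R=R_*-R_*\mathsf B(I-R\mathsf B)R_* .
\]
Apply (\ref{star}) to the two outer factors, with $R_*(z,z)\lesssim1$ at the integration variables. This shows that the right-hand side of (\ref{star}) also bounds $|R(x,y)|$. Since $R_*(x,x)\asymp R(x,x)$, the first inequality in (\ref{unif}) follows.

\emph{Step 3: the second inequality.} We have $v(x|Y)=\sup f(x)^2$ over the functions of norm one which vanish on $Y$. Since $\phi(\xi+b)\asymp\phi(\xi)$ for $|b|\le1$, multiplication by $\sin(b\cdot(z-y))$, as a function of $z$, is uniformly bounded for this norm. Choose $b$ with $|b|\le1$ and $b\cdot(x-y)=\min(|x-y|,1)$. Then
\[
v(x|Y\cup\{y\})\gtrsim\min(|x-y|^2,1)\,v(x|Y)\gtrsim g(x-y)\,v(x|Y),
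\]
and (\ref{diag}) applies.
\end{proof}

We now control the growth of the M\"obius transform with the number of points. The expansion resembles those used for resolvent entries of random matrices, as in \cite{ekyy}.

\begin{lem}\label{growth}
For $m\ge0$ and $A=\{x,y,z_1,\ldots,z_m\}$,
\[
\int\Phi_{xy}(A)^2\tilde\rho(A)\,dz_1\cdots dz_m\le c^{m+1}m!\,\frac{C(x-y)^2}{g(x-y)} .
\]
\end{lem}
\begin{proof}
Let $\bar\Phi=|\Phi_{xy}(A)|/(G^A_{xx}G^A_{yy})^{1/2}$. By (\ref{mob}) and (\ref{unif}), $\bar\Phi\le c2^mC(x-y)$. In view of the second inequality in (\ref{unif}), it suffices to show that
\begin{equation}\label{l1}
\int\bar\Phi\,dz_1\cdots dz_m\le c^{m+1}m!\,C(x-y).
\end{equation}

Write $\nabla_zF(B)=F(B\cup\{z\})-F(B)$. Then $\Phi_{xy}(A)$ is $\nabla_{z_m}\cdots\nabla_{z_1}G^B_{xy}$ evaluated at $B=\{x,y\}$. For $a,b\in E$ and $E'=E\cup\{z\}$, the Schur complement formula gives
\begin{equation}\label{schur}
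G^{E'}_{ab}-G^E_{ab}=\frac{G^{E'}_{az}G^{E'}_{zb}}{G^{E'}_{zz}},\qquad
\frac1{G^{E'}_{aa}}-\frac1{G^E_{aa}}=-\frac1{G^E_{aa}}\cdot\frac{G^{E'}_{az}G^{E'}_{za}}{G^{E'}_{aa}G^{E'}_{zz}} .
\end{equation}
Call a factor $G^E_{ab}$ with $a\ne b$ an edge, and a factor $1/G^E_{aa}$ a joint. We claim that after $j$ differences we have a sum of at most $4^jj!$ signed products, each with at most $1+4j$ factors, such that:
\begin{itemize}
\item[(a)] each factor has its own set $E$, which is the union of $B$ and some of $z_1,\ldots,z_j$;
\item[(b)] edges and joints alternate along one chain from $x$ to $y$, which begins and ends with an edge, and along some closed chains;
\item[(c)] the set of each joint contains the sets of its two adjacent edges.
\end{itemize}
To take the next difference of such a product, add $z$ to the sets one factor at a time, first in all joints and then in all edges. This writes the difference as a sum of at most $1+4j$ terms. By (\ref{schur}), in each term either a joint acquires a new closed chain with two edges, or an edge is subdivided at $z$. The order of the additions preserves (c). This proves the claim by induction.

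Bound each edge by (\ref{unif}). By (c) and the monotonicity of $G^E_{aa}$ in $E$, the joints absorb all the square roots except those at $x$ and $y$. The product of these two is at most $(G^A_{xx}G^A_{yy})^{1/2}$. So each term contributes to $\bar\Phi$ at most $c^{m+1}$ times the product of $C$ over its edges. Integrate over $z_m,z_{m-1},\ldots,z_1$ in this order. Each integration undoes the last operation at the cost of a constant, because $C*C\lesssim C$ and $\int C^2<\infty$. This proves (\ref{l1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fisher}]
By M\"obius inversion, a bounded function $F$ of $X\cap D$ can be written as $\sum_{B\subset X\cap D}f(B)$ with $|f(B)|\le2^{\#B}\|F\|_\infty$. The cofactors of a correlation matrix are at most $1$ in absolute value, so $|\dot\rho|\le k^2\lambda^k\|H\|_\infty$ on sets of $k$ points. The same holds along the family. Thus $\E F$ and the density of $X\cap D$ can be differentiated term by term, and the derivative of $\E F$ is $\sum_k\frac1{k!}\int_{D^k}f\ell\rho$.

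The Fisher information is the supremum, over bounded $F$, of the square of this derivative divided by $\Var F$. By Lemma \ref{thin}, $I_D(H)/|D|$ is therefore bounded by the right-hand side of (\ref{series}) with $p=\infty$. By (\ref{mob}) and Lemma \ref{growth},
\[
\av{u^2\tilde\rho}_k\le k^4c^{k-1}(k-2)!\,Q_1(H).
\]
After enlarging $c$, we obtain
\[
\frac{I_D(H)}{|D|}\le\Big\{\frac{2\lambda^2}{(1-\kappa)^2}+\sum_{k\ge3}\Big(\frac{c\lambda}{1-\kappa}\Big)^k\Big\}Q_1(H).
\]
Since $\lambda\asymp\kappa$ when $\alpha=1$, the claim follows for small $\kappa$.
\end{proof}

\begin{rem}
We have not computed $\kappa_0$, and we do not claim that it covers the values simulated by \cite{fss}. For the whole range $\kappa<1$, our bound for the Cauchy kernel is the fixed order statement of Theorem \ref{gamma}. Also, for $p\ge3$ the lower bounds on $J_p$ in Theorems \ref{main} and \ref{gamma} use the statistics of Lemma \ref{wick}, which need not be scores of composite likelihoods.
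\end{rem}

\end{document}
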